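# Linearization of Nonlinear Consensus with Arbitrary Varying Topology: A Sharp Dini Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a nonlinear consensus network can be replaced by its linearization if nothing is known about how its directed topology varies. There are $n\ge3$ agents in $\mathbb R^m$, and the weights are non-negative and locally integrable in time. Each weight is multiplied by a state-dependent gain $g$ with $|\log g|\le\omega(r)$, where $r$ is the distance between the two linked agents and $\omega$ is a modulus of continuity. We prove that the nonlinear and linear networks achieve consensus on the same topologies, for all such gains, if and only if
$$\int_0^1\omega(r)\log^{n-3}(1/r)\,\frac{dr}{r}<\infty .$$
Thus a Hölder modulus always suffices, continuous differentiability of the coupling does not, and the threshold depends on the number of agents. When the integral converges, we also bound the linearization error uniformly in time and topology, and transfer contraction estimates to the nonlinear network. When it diverges, both implications fail, even for switching with unit dwell time. The main tool is an energy inequality for arbitrary directed networks, whose constant has the exact order $(p-1)^{2-n}$ as the exponent $p$ decreases to one.

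**Index Terms:** nonlinear consensus, varying topology, linearization, Dini condition, martingale inequalities.

## I. Introduction

The theory of consensus under varying topology has a linear and a nonlinear branch. Moreau [2] proved exponential consensus for bounded linear networks that are connected over every time window of a fixed length. Lin, Francis and Maggiore [3] obtained a nonlinear counterpart for switching with a dwell time; see [8], [9] for later developments. Wu [1] asked for a common explanation of the two results and proposed one based on the Hilbert metric. The exponential part of the main theorem of [1] reads as follows.

**Theorem 1** (Wu [1]). *Consider $\dot x=A(t,x)x$ with scalar agents, where $A$ is Metzler with zero row sums. Assume that $A$ is measurable in $t$ and bounded on compact sets of states, and that the vector field is locally Lipschitz with a locally integrable constant. Let $t_k\uparrow\infty$ have bounded gaps. Suppose that, for all $k$ and all $x$ in a compact invariant set, the weights integrated over $[t_k,t_{k+1}]$ along the solution through $(t_k,x)$ dominate a quasi-strongly connected graph that depends only on $x$, and continuously so. Then consensus on that set is exponential.*

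Uniform connectivity can be traded for reciprocity or balance of the weights [4]–[7]. Such criteria pass to nonlinear systems by evaluating the weights along a solution and regarding the result as a linear system; see [6, Remark 1]. This works because their hypotheses survive multiplication of the weights by gains bounded above and away from zero.

Linear consensus itself does not survive this operation. Multiplying all weights by $1+\epsilon$ can destroy it (Section IV). The general theory of linear networks, such as [10], [11], therefore does not transfer by this argument. The underlying question is whether the two systems
$$\dot x_i=\sum_{j\ne i}a_{ij}(t)\,g_{ij}(t,x)\,(x_j-x_i),\tag{1}$$
$$\dot y_i=\sum_{j\ne i}a_{ij}(t)\,(y_j-y_i),\tag{2}$$
with $g_{ij}=1$ when $x_i=x_j$, achieve consensus on the same topologies. To our knowledge, the regularity that this requires of the gains has not been determined.

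This paper makes two contributions.

1. We answer the question for gains satisfying $|\log g_{ij}|\le\omega(|x_i-x_j|)$. No connectivity, reciprocity, boundedness or dwell time is assumed. Each implication between consensus of (1) and of (2) holds for all topologies and all such gains exactly when
$$\int_0^1\omega(r)\log^{n-3}(1/r)\,\frac{dr}{r}<\infty\tag{D}$$
(Theorem 2). Under (D), uniform exponential rates transfer with an arbitrarily small loss. So does the largest possible number of vertices of the limiting convex hull, with no loss.

2. We bound the $p$-energy of an arbitrary directed linear network, weighted by its transition probabilities, for $1<p\le2$ and independently of the time horizon. For fixed $n$, the best constant has order $(p-1)^{2-n}$ (Theorem 5). This exponent produces the logarithm in (D).

The methods have several precedents. The case $p=2$ of the energy bound is the variance identity behind the comparison functions of Touri and Nedić [10]. Chazelle's sharp $s$-energy bound [12] is an unweighted analogue, which needs reciprocity and a lower bound on nonzero weights. Separating a finitely valued martingale by a deterministic barrier is an idea of Sonin [13].

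Our induction on the number of states and our nested counterexamples were suggested by the coin problem for branching programs [14]–[16]. There, width $w$ and length $N$ give the critical bias $(\log N)^{2-w}$. Those bounds deteriorate with the horizon, whereas the present problem needs bounds that do not. Finally, Kendall's work on harmonic maps [17] is a precedent for using martingales to pass from a linear Liouville property to a nonlinear one.

*Organization of the paper:* Section II gives the setting and states the energy lemma. Section III contains the main results, and Section IV works out an explicit example. The energy lemma is proved in the Appendix.

*Notations:* $|\cdot|$ is the Euclidean norm, or the length of an interval. The vector of ones is $\mathbf 1$, and $z_+=\max(z,0)$. For $x=(x_1,\dots,x_n)$, $\operatorname{conv}x$ is the convex hull of the $x_i$, and $D(x)=\max_{i,j}|x_i-x_j|$. The uniform probability measure on the unit sphere of $\mathbb R^m$ is $\sigma$. For a sequence, $\Delta X_h=X_h-X_{h-1}$. The $L^p$ norm of a random variable is $\|\cdot\|_p$.

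## II. Preliminary Results

### A. Problem setting

There are $n\ge3$ agents with states in $\mathbb R^m$, $m\ge1$. A *topology* is any family of locally integrable functions $a_{ij}:[0,\infty)\to[0,\infty)$, $i\ne j$. The link $(i,j)$ attracts agent $i$ to agent $j$. We write $A(t)$ for the matrix with these off-diagonal entries and zero row sums. Its transition matrix $P(t,s)$, $t\ge s$, is stochastic.

**Definition 1.** A *modulus* is a continuous non-decreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. Positive gains $g_{ij}(t,x)$ are *$\omega$-admissible* if they are measurable in $t$, continuous in $x$, and satisfy
$$|\log g_{ij}(t,x)|\le\omega(|x_i-x_j|).\tag{3}$$

The gains may differ between links and may depend on the whole state. Under (3), system (2) is the linearization of (1) at every consensus state.

Carathéodory solutions of (1) exist, and we do not need their uniqueness. Each solves a linear system with the non-negative weights $a_{ij}(t)g_{ij}(t,x(t))$. Hence $\operatorname{conv}x(t)$ is non-increasing, and solutions extend to all later times.

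**Definition 2.** A system *achieves consensus* if $D(x(t))\to0$ for every solution, from every initial time and state. The *limit hull* of a solution is $\mathcal P(x)=\bigcap_t\operatorname{conv}x(t)$.

The limit hull is the Hausdorff limit of $\operatorname{conv}x(t)$. It equals $\operatorname{conv}x^*$ for any subsequential limit $x^*$ of $x(t)$, so it is a polytope. Consensus means that all limit hulls are points.

### B. The Hilbert metric and the mean width

For $m=1$, $D(x)$ is the Hilbert distance between $(e^{x_1},\dots,e^{x_n})$ and $\mathbf 1$. In any dimension, the best constant in $D(y(t))\le\tau D(y(s))$ for system (2) is the Dobrushin coefficient (see [18])
$$\tau(t,s)=\tfrac12\max_{i,i'}\sum_j|P_{ij}(t,s)-P_{i'j}(t,s)|.$$

For nonlinear vector agents we measure disagreement by the *mean width*
$$W(x)=\int w_\xi(x)\,d\sigma(\xi),\qquad w_\xi(x)=\max_{i,j}\langle\xi,x_i-x_j\rangle .$$
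Each $w_\xi$ is non-increasing along solutions, and $W=D$ when $m=1$.

For every $\alpha>0$ there is $\gamma=\gamma(m,\alpha)>0$ such that
$$\int_U|\langle\xi,z\rangle|^p\,d\sigma(\xi)\ge\gamma|z|^p\quad\text{if }\sigma(U)\ge\alpha,\ 1\le p\le2.\tag{4}$$
Indeed, choose $\epsilon\in(0,1)$ with $\sigma\{|\xi_1|<\epsilon\}\le\alpha/2$ and take $\gamma=\alpha\epsilon^2/2$. In particular,
$$\gamma D(x)\le\int_Uw_\xi(x)\,d\sigma\le W(x)\le D(x).\tag{5}$$

### C. Accumulated energy

We accumulate powers of the link lengths, weighting each link by the influence that its attracted agent has on a fixed agent at the final time. The following lemma bounds this quantity. It allows a forcing term, which will carry the nonlinearity. Put
$$\beta=74^2/(p-1),\qquad 1<p\le2 .$$

**Lemma 1.** *Let $a$ be a topology, $R>0$, and let $v:[s,t]\to\mathbb R^n$ solve*
$$\dot v=A(u)v+f(u),\qquad |f_j(u)|\le R\kappa_j(u),$$
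*where the $\kappa_j\ge0$ are integrable. Suppose that the intervals $I(u)=[\min_jv_j(u),\max_jv_j(u)]$ are non-increasing and that $|I(s)|\le R$. Let $Q$ be the transition matrix of $A-\operatorname{diag}\kappa$. Fix $i$, let $d$ be the distance from $v_i(t)$ to the nearer endpoint of $I(t)$, and set*
$$\pi_j(u)=Q_{ij}(t,u),\qquad q=\int_s^t\sum_j\pi_j\kappa_j\,du .$$
*Then $q\le1$, and for $1<p\le2$,*
$$\int_s^t\sum_{j\ne l}\pi_ja_{jl}|v_l-v_j|^p\,du\le4\beta^{n-2}R^{p-1}\big(d+|I(s)|-|I(t)|+Rq\big).\tag{6}$$

The proof is in the Appendix.

## III. Main Results

**Theorem 2.** *Let $n\ge3$, $m\ge1$, and let $\omega$ be a modulus. The following are equivalent.*

1. *Condition (D) holds.*
2. *For every topology and all $\omega$-admissible gains, consensus of (2) implies consensus of (1).*
3. *For every topology and all $\omega$-admissible gains, consensus of (1) implies consensus of (2).*

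We first prove that (D) is sufficient, in a quantitative form.

**Theorem 3.** *Assume (D). Let $x$ solve (1) for any topology and any $\omega$-admissible gains. Let $t\ge s$ and $R=D(x(s))$.*

*(a) If $y$ solves (2) with $y(s)=x(s)$, then*
$$\max_i|x_i(t)-y_i(t)|\le\varepsilon(R)\,R .$$
*The function $\varepsilon$ depends only on $n,m,\omega$, and $\varepsilon(R)\to0$ as $R\to0$.*

*(b) For every $R_0>0$ there is $c=c(n,m,\omega,R_0)>0$ such that, if $R\le R_0$,*
$$W(x(t))\le\big[1-c\,(1-\tau(t,s))\big]\,W(x(s)).$$

*Proof.* Assume $0<R\le R_0$ and put $K=e^{\omega(R_0)}$. For $0<\theta\le1$ define
$$J(\theta,R)=\int_{(0,\theta R]}\log^{n-2}(eR/\rho)\,d\omega(\rho).$$
By Tonelli's theorem,
$$J(\theta,R)=\omega(\theta R)\log^{n-2}\frac e\theta+(n-2)\int_0^\theta\omega(Rr)\log^{n-3}\frac er\,\frac{dr}r .$$
Thus $J$ is finite by (D), and is non-decreasing in $R$. By dominated convergence, it tends to zero as $\theta\to0$ (first formula) and as $R\to0$ (second formula).

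*Step 1: linearize the short links.* Call $(j,l)$ *short* at time $u$ if $|x_l(u)-x_j(u)|\le\theta R$, and *long* otherwise. Set $\tilde a_{jl}=a_{jl}$ on short links and $\tilde a_{jl}=a_{jl}g_{jl}$ on long links. Then
$$\dot x=\tilde Ax+f,\qquad f_j=\sum_{l:\,(j,l)\text{ short}}a_{jl}(g_{jl}-1)(x_l-x_j).$$
Fix an agent $i$. Put $\kappa_j=|f_j|/R$, and define $\pi$ and $q$ as in Lemma 1 with $\tilde A$ in place of $A$. Let $\mu$ be the finite measure on $[0,R]$ given by
$$\int\psi\,d\mu=\int_s^t\sum_{j\ne l}\pi_j\tilde a_{jl}\,\psi(|x_l-x_j|)\,du .$$

Fix a set $U$ of unit vectors with $\sigma(U)\ge\alpha>0$. Lemma 1 applies to each projection $v_j=\langle\xi,x_j\rangle$, with the same $\pi$ and $q$. Write $d_\xi$ for the corresponding distance $d$, and put
$$\delta=\int_U\big[d_\xi+w_\xi(x(s))-w_\xi(x(t))\big]\,d\sigma .$$
Since $d_\xi\le w_\xi(x(t))$, we have $\delta\le R$. Integrating (6) over $U$ and using (4) gives
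$$\int r^p\,d\mu\le4\gamma^{-1}\beta^{n-2}R^{p-1}(\delta+Rq).$$
Given $0<\rho\le R$, choose $p=1+1/\log(eR/\rho)$. Then $r\le eR^{1-p}r^p$ on $[\rho,R]$, so
$$\int_{[\rho,R]}r\,d\mu\le C_1\log^{n-2}(eR/\rho)\,(\delta+Rq),\tag{7}$$
where $C_1$ depends only on $n,m,\alpha$.

By (3), $|g_{jl}-1|\le K\omega(|x_l-x_j|)$. Writing $\omega(r)=\int_{(0,r]}d\omega(\rho)$ and applying (7), we obtain
$$Rq\le K\int_{[0,\theta R]}r\,\omega(r)\,d\mu\le C_1KJ(\theta,R)\,(\delta+Rq).\tag{8}$$

*Step 2: compare with the linear solution.* Let $z=x-y$. Both solutions remain in $\operatorname{conv}x(s)$, so $|z_j|\le R$ and $|y_l-y_j|\le R$. Since $\dot\pi=-\pi(\tilde A-\operatorname{diag}\kappa)$,
$$\frac d{du}\sum_j\pi_jz_j=\sum_j\pi_j\Big[\kappa_jz_j+f_j+\sum_{l\ne j}(\tilde a_{jl}-a_{jl})(y_l-y_j)\Big].$$
The difference $\tilde a_{jl}-a_{jl}$ vanishes on short links, and its absolute value is at most $K\tilde a_{jl}$ on long links. Integration from $s$ to $t$ yields
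$$|x_i(t)-y_i(t)|\le2Rq+KR\,\mu\big((\theta R,R]\big).\tag{9}$$

For (a), take $R_0=R$, $\theta=1$, and let $U$ be the whole sphere. There are no long links, and $\delta+Rq\le2R$. Hence (8) and (9) prove (a) with $\varepsilon(R)=4C_1e^{\omega(R)}J(1,R)$.

*Step 3: contraction.* For general $R_0$ and $\alpha$, choose $\theta$ so that $C_1KJ(\theta,R_0)\le1/2$. Then (8) gives $Rq\le\delta$. Applying (7) with $\rho=\theta R$ to the last term of (9), we find
$$|x_i(t)-y_i(t)|\le C_2\,\delta,\qquad C_2=C_2(n,m,\omega,R_0,\alpha).\tag{10}$$

For each pair $(i,i')$, consider the unit vectors $\xi$ for which $\langle\xi,x_j(t)\rangle$ is maximal at $j=i$ and minimal at $j=i'$. These sets cover the sphere, so one of them, $U$, has measure at least $\alpha=n^{-2}$. On $U$ we have $d_\xi=0$ for both $i$ and $i'$. Thus (10) holds for both agents with
$$\delta\le\delta_0:=W(x(s))-W(x(t)).$$
Consequently, for $\xi\in U$,
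$$w_\xi(x(t))=\langle\xi,x_i(t)-x_{i'}(t)\rangle\le\tau(t,s)\,w_\xi(x(s))+2C_2\delta_0 .$$
Rearranging and integrating over $U$ gives
$$(1-\tau(t,s))\int_Uw_\xi(x(s))\,d\sigma\le(1+2C_2)\,\delta_0 .$$
By (5), this proves (b) with $c=\gamma/(1+2C_2)$. ∎

**Corollary 1.** *Assume (D), and fix a topology and $\omega$-admissible gains.*

1. *The largest number of vertices of a limit hull is the same for (1) and (2). In particular, (1) achieves consensus if and only if (2) does.*
2. *Suppose $\tau(t,s)\le Ce^{-\lambda(t-s)}$ for all $t\ge s$. For every $\lambda'\in(0,\lambda)$ and $R_0>0$ there is $C'$ such that every solution of (1) with $D(x(s))\le R_0$ satisfies*
$$D(x(t))\le C'e^{-\lambda'(t-s)}D(x(s)).$$
*Conversely, such an estimate for one $R_0>0$ implies $\tau(t,s)\le C'e^{-\lambda'(t-s)}$.*

*Proof.* 1) A Hausdorff limit of polytopes with at most $k$ vertices has at most $k$ vertices. It therefore suffices to approximate the limit hulls of each system by rescaled limit hulls of the other.

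Let $y$ solve (2) from time $s$, and let $x^\eta$ solve (1) from $\eta y(s)$. By Theorem 3(a), $\eta^{-1}\mathcal P(x^\eta)\to\mathcal P(y)$ as $\eta\downarrow0$.

Conversely, let $x$ solve (1), and let $y^s$ solve (2) with $y^s(s)=x(s)$. Fix a vertex $v$ of $\mathcal P(x)$. There are an agent $i$ and times $t_k\to\infty$ with $x_i(t_k)\to v$. Let $U$ be the set of unit vectors $\xi$ for which $v$ maximizes $\langle\xi,\cdot\rangle$ on $\mathcal P(x)$. Since $v$ is a vertex of a polytope, $\sigma(U)>0$. Along $t_k$, $d_\xi\to0$ uniformly on $U$, so (10) gives
$$\operatorname{dist}(v,\mathcal P(y^s))\le C_2\Big[W(x(s))-\lim_{t\to\infty}W(x(t))\Big].$$
The right side tends to zero as $s\to\infty$. Also $\mathcal P(y^s)\subseteq\operatorname{conv}x(s)$. Hence $\mathcal P(y^s)\to\mathcal P(x)$.

2) Choose $T>0$ with $Ce^{-\lambda T}\le\frac12e^{-\lambda'T}$. Choose $R_1$ with $2\varepsilon(R)\le\frac12e^{-\lambda'T}$ for $R\le R_1$. By Theorem 3(b) and (5), the diameter falls below $R_1$ after a bounded number of windows of length $T$. By Theorem 3(a), each further window multiplies it by at most $e^{-\lambda'T}$. The converse follows from $\eta^{-1}x^\eta\to y$. ∎

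**Remark 1.** The proofs use (3) only along the solutions considered. If (3) holds only on the invariant set $\{D\le R_0\}$, then Theorem 3 and Corollary 1 hold for the solutions in that set.

We turn to necessity. The counterexamples need only one autonomous gain, shared by all links.

**Theorem 4.** *Let $g:[0,\infty)\to(0,\infty)$ be continuous, with $g(0)=1$ and with $g-1$ of one sign near zero. Suppose that*
$$\int_0^1|g(r)-1|\log^k(1/r)\,\frac{dr}r=\infty$$
*for some $k\in\{0,\dots,n-3\}$, and take the least such $k$. Put $g_{ij}=g(|x_i-x_j|)$. There is a topology with the following properties.*

- *On each interval between consecutive integers exactly one link is active, with weight one.*
- *One of the systems (1), (2) achieves consensus. It is (2) if $(-1)^k(g-1)\ge0$ near zero, and (1) otherwise.*
- *The other system fails to reach consensus from every state at time zero in which agent $n$ lies outside the convex hull of the other agents.*

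The construction lets a group of agents imitate a single agent with a different gain. We first make this precise.

A *word* is a nonempty finite sequence of links, activated one at a time with weight one for unit time. It defines a *linear map* of the state space through (2) and a *nonlinear map* through (1).

For a continuous positive $G$, let $\varphi_T^G(r)$ be the time-$T$ solution of $\dot\rho=-\rho G(\rho)$, $\rho(0)=r$. Separation of variables shows that it is unique and continuous in $r$. It tends to zero locally uniformly as $T\to\infty$, and for $r>0$,
$$\varphi_T^G(r)=e^{-T}r\,G_T(r),\qquad G_T(r)=\exp\int_{\varphi_T^G(r)}^r\Big(\frac1{G(u)}-1\Big)\frac{du}u .\tag{11}$$

Let $F$ be continuous with $0\le F(r)\le r$. Let $i\ne j$, and let $H$ be a set of other agents. Denote by $[F]_{i,j,H}$ the continuous map that places all agents of $H\cup\{i\}$ at the point of the segment $[x_i,x_j]$ at distance $F(|x_i-x_j|)$ from $x_j$. It leaves the remaining agents fixed.

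Call a pair $(F_1,F_2)$ *$h$-realizable*, where $0\le h\le n-2$, if the following holds for all $i,j,H$ with $H$ of size $h$. There are words that move only agents of $H\cup\{i\}$, whose linear maps tend to $[F_1]_{i,j,H}$ and whose nonlinear maps tend to $[F_2]_{i,j,H}$, locally uniformly. We write $r$ also for the identity function. Four rules are available.

- **(R1)** The $h$-realizable pairs are closed under componentwise composition and locally uniform limits.
- **(R2)** The pair $(e^{-T}r,\varphi_T^g)$ is $0$-realizable for every integer $T\ge1$, by repeating one link. Letting $T\to\infty$, so is $(0,0)$, which copies one agent's state to another.
- **(R3)** An $h$-realizable pair is $(h+1)$-realizable if $h\le n-3$. Indeed, copy the final state of agent $i$ to the extra agent.
- **(R4)** If $(F_1,F_2)$ is $h$-realizable and $h\le n-3$, then $(r-F_1,r-F_2)$ is $(h+1)$-realizable. Indeed, for $l\in H$,
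$$[r-F]_{i,j,H}=[0]_{i,l,\emptyset}\circ[F]_{l,i,H\setminus\{l\}}\circ[0]_{l,j,\emptyset}.\tag{12}$$

In (12), agent $l$ visits $j$ and returns towards $i$, and then $i$ joins it.

**Lemma 2.** *Let $h\le n-3$. Let $G$ be continuous and positive, with $G-1$ of one sign near zero. Suppose that $(e^{-T}r,\varphi_T^G)$ is $h$-realizable for all integers $T\ge1$. Put*
$$\Gamma(r)=\int_0^r\Big(\frac1{G(u)}-1\Big)\frac{du}u,\qquad r>0 .$$

1. *If $\Gamma$ is finite, set $G^+=e^\Gamma$ and $G^+(0)=1$. Then $(e^{-S}r,\varphi_S^{G^+})$ is $(h+1)$-realizable for every $S>0$.*
2. *If $\Gamma=-\infty$, then $(0,r)$ is $(h+1)$-realizable.*
3. *If $\Gamma=+\infty$, then $(r,0)$ is $(h+1)$-realizable.*

*Proof.* Put $\eta=e^{-T}$. By (11) and (R4), the pair
$$\big((1-\eta)r,\ r-\eta\,rG_T(r)\big)$$
is $(h+1)$-realizable. Compose it with itself $\lfloor S/\eta\rfloor$ times and let $T\to\infty$. The first component tends to $e^{-S}r$. The iterates of the second component are non-increasing and stay in $[0,r]$. Fix $R$ and consider $r\in[0,R]$.

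In case 1, $rG_T(r)\to rG^+(r)$ uniformly. The limit is Lipschitz on $[0,R]$, because its derivative is $G^+/G$. The iteration is thus an Euler scheme with a uniformly vanishing perturbation, and it converges uniformly to $\varphi_S^{G^+}$.

In case 2, $G_T\to0$ uniformly on $[\epsilon,R]$ for each $\epsilon>0$. The steps taken from points of $[\epsilon,R]$ have total length at most $SR\max_{[\epsilon,R]}G_T$. The remaining steps have total length at most $\epsilon$. The limit pair is therefore $(e^{-S}r,r)$. Now let $S\to\infty$.

In case 3, $G_T\to\infty$ uniformly on $[\epsilon,R]$. Each step from that interval has length at least $\eta\epsilon\min_{[\epsilon,R]}G_T$. For large $T$, the last iterate must therefore lie below $\epsilon$. The limit pair is $(e^{-S}r,0)$. Now let $S\to0$. ∎

*Proof of Theorem 4.* Set $G^{(0)}=g$ and $G^{(h+1)}=(G^{(h)})^+$ for as long as this is defined. On a fixed interval $[0,r_0]$, the function $G^{(h)}-1$ has the sign of $(-1)^h(g-1)$. On that interval $|1/G^{(h)}-1|$ is comparable to $|\log G^{(h)}|$. By induction and Tonelli's theorem, the function $|\Gamma|$ associated with $G^{(h)}$ is bounded above and below there by positive multiples of
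$$\int_0^r|g(u)-1|\log^h(r/u)\,\frac{du}u .$$
It is thus finite for $h<k$ and infinite for $h=k$. By (R2), Lemma 2 and (R3), the pair $(0,r)$ is $(n-2)$-realizable if $(-1)^k(g-1)\ge0$ near zero. Otherwise $(r,0)$ is.

Take $i=1$, $j=n$ and $H=\{2,\dots,n-1\}$. One limiting map places everyone at $x_n$, and the other leaves $x_1$ unchanged. None of the approximating words moves agent $n$.

Concatenate such words, with the $\nu$th occupying $[t_{\nu-1},t_\nu]$ and $t_0=0$. Choose it so that, on $\{\max_j|x_j|\le\nu\}$, both of its maps are within
$$\epsilon_\nu=2^{-\nu}e^{-\nu t_{\nu-1}}$$
of their limits in each agent's state. Every solution is bounded. In the system whose limiting map places everyone at $x_n$, we thus have $D(x(t_\nu))\le2\epsilon_\nu$ for large $\nu$. That system achieves consensus.

Consider a solution $x$ of the other system, with agent $n$ initially outside the convex hull of the others. Choose a unit vector $\xi$ such that $v_j=\langle\xi,x_j-x_n\rangle$ is initially positive for all $j<n$. All $v_j$ remain non-negative. Hence $\dot v_1\ge-Kv_1$, where $K$ bounds the gain along this solution. For large $\nu$ and all $\nu'\ge\nu$,
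$$v_1(t_{\nu'})\ge v_1(t_{\nu-1})-\sum_{h\ge\nu}\epsilon_h\ge v_1(0)e^{-Kt_{\nu-1}}-2^{1-\nu}e^{-\nu t_{\nu-1}} .$$
The right side is positive for large $\nu$ and does not depend on $\nu'$. The solution does not reach consensus. ∎

*Proof of Theorem 2.* Under (D), statements 2 and 3 follow from Corollary 1. If (D) fails, apply Theorem 4 to $g=e^{\omega}$ and to $g=e^{-\omega}$. Both gains are $\omega$-admissible. They have the same index $k$ and opposite signs of $g-1$. One therefore violates statement 2, and the other violates statement 3. ∎

The criterion is also exact for an individual protocol.

**Corollary 2.** *Let $g_{ij}=g(|x_i-x_j|)$, where $g$ is continuous, positive, monotone near zero, and $g(0)=1$. Systems (1) and (2) with $n\ge3$ agents achieve consensus on the same topologies if and only if*
$$\int_0^1|g(r)-1|\log^{n-3}(1/r)\,\frac{dr}r<\infty .$$

*Proof.* Apply Corollary 1 with $\omega(r)=\max_{u\le r}|\log g(u)|$, and Theorem 4. ∎

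**Example 1.** Every modulus with $\omega(r)=O(r^\alpha)$ at zero, $\alpha>0$, satisfies (D) for all $n$. For such gains, any criterion for consensus of (2) is also one for (1). By Remark 1, this includes the Kuramoto example of [1] on arcs shorter than $\pi$.

**Example 2.** For $b>0$, let $g(r)=1+\log^{-b}(e+1/r)$ and $g(0)=1$. The coupling $z\mapsto g(|z|)z$ is continuously differentiable, and its derivative at zero is the identity. The integral in Corollary 2 converges exactly when $b>n-2$. With $b=N-1$ and $N\ge3$, this protocol achieves consensus on the same topologies as its linearization for $N$ agents, but not for $N+1$ agents.

The same construction shows that the exponent in Lemma 1 is optimal. For a scalar solution of (2), define
$$\mathcal E_i(t)=\int_s^t\sum_{j\ne l}P_{ij}(t,u)\,a_{jl}(u)\,|y_l(u)-y_j(u)|^p\,du .$$
Let $E_n(p)$ be its supremum over all topologies, agents $i$, times $t\ge s$, and solutions with $D(y(s))\le1$.

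**Theorem 5.** *For $n\ge3$ and $1<p\le2$,*
$$\frac{e^{-2}}{(p-1)^{n-2}}\le E_n(p)\le\frac{4\cdot74^{2n-4}}{(p-1)^{n-2}} .$$

*Proof.* The upper bound is Lemma 1 with $f=0$, $\kappa=0$ and $R=1$.

For the lower bound, variation of constants gives
$$\dot{\mathcal E}_i=\sum_{j\ne i}a_{ij}\big(\mathcal E_j-\mathcal E_i+|y_j-y_i|^p\big).$$
Let words act on the extended states $Z_i=(y_i,\mathcal E_i)$. For $c>0$, consider the equation
$$\dot Z_i=Z_j-Z_i+(0,\,c|y_j-y_i|^p)\tag{13}$$
with $Z_j$ fixed. With $\eta=e^{-T}$, its time-$T$ map is
$$Z_i\mapsto\eta Z_i+(1-\eta)Z_j+\Big(0,\ c|y_j-y_i|^p\,\frac{\eta-\eta^p}{p-1}\Big).\tag{14}$$
A single link produces (14) with $c=1$ for integer $T$. In the limit $T\to\infty$ it copies extended states.

Suppose that, for all integer $T$, (14) is a locally uniform limit of words that use $h$ further agents, all of which end at the new $Z_i$. With one more agent, the three operations in (12) produce
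$$Z_i\mapsto Z_i+\eta\Big[Z_j-Z_i+\Big(0,\ \frac{c\,(1-\eta^{p-1})}{p-1}|y_j-y_i|^p\Big)\Big].$$
As $\eta\to0$, the iterates of this Euler step converge locally uniformly to the flow of (13) with $c/(p-1)$ in place of $c$.

By induction, $n$ agents approximate (14) with $c=(p-1)^{2-n}$. Start with zero energies and $|y_j-y_i|=D(y)=1$, and take $T=1$. Since $(e^{-1}-e^{-p})/(p-1)\ge e^{-2}$, the lower bound follows. ∎

## IV. An Explicit Example

We illustrate the results on a topology for three scalar agents that can be analyzed by hand. Time is divided into rounds $\nu=3,4,\dots$, each with three phases of unit weight:

1. link $(2,3)$ for time $1$;
2. link $(2,1)$ for time $T_\nu=\log(\nu\log\nu)$;
3. link $(1,2)$ for time $1$.

The ordering $0=x_3\le x_2\le x_1$ is preserved for all positive gains. Let $r_\nu>0$ be the value of $x_1$ at the start of round $\nu$. During a round, agent 1 moves by at most the gap $x_1-x_2$ left after the second phase.

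*The linear system achieves consensus.* Following the three phases gives
$$r_{\nu+1}\le\Big(1-\frac{(1-e^{-1})^2}{\nu\log\nu}\Big)r_\nu ,$$
so $r_\nu\to0$. The ordered states and $\mathbf 1$ span $\mathbb R^3$, so all solutions reach consensus.

*A constant gain $1+\epsilon$, $\epsilon>0$, destroys consensus.* Here $r_{\nu+1}\ge(1-(\nu\log\nu)^{-1-\epsilon})r_\nu$, and the product of these factors is positive. On the other hand, Corollary 1 gives consensus for $g(r)=1+\sqrt r$. No argument that uses only constant upper and lower bounds on the gain can reach this conclusion.

*A continuously differentiable coupling can destroy consensus.* Let $g(r)=1+1/\log(1/r)$ for $0<r\le1/e$, and start with $x_1\le1/e$. Formula (11) becomes
$$\frac{\varphi_T^g(r)}r=e^{-T}\,\frac{1+\log(1/r)}{1+\log(1/\varphi_T^g(r))}\le e^{-T}\min\Big\{1,\frac{1+\log(1/r)}T\Big\}.$$
Put $\ell_\nu=1+\log(1/r_\nu)$. Since $r_{\nu+1}\ge r_\nu-\varphi^g_{T_\nu}(r_\nu)$ and $e^{-T_\nu}\le1/2$,
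$$\ell_{\nu+1}\le\Big(1+\frac2{\nu\log^2\nu}\Big)\ell_\nu .$$
Thus $\ell_\nu$ is bounded, and consensus fails however small the initial value $x_1>0$ is.

*The link length in (3) cannot be replaced by the diameter.* Take the polynomial gain $g_{21}=1+(x_1-x_3)^2$, and let the other gains equal one. Then $|\log g_{ij}|\le D(x)^2$, and
$$r_{\nu+1}\ge\big(1-(\nu\log\nu)^{-1-r_\nu^2}\big)r_\nu .$$
Given $r>0$, choose $\nu_0$ with $\sum_{\nu\ge\nu_0}(\nu\log\nu)^{-1-r^2/4}\le1/2$. If $r_{\nu_0}=r$, induction gives $r_\nu\ge r/2$ for all $\nu\ge\nu_0$.

## V. Conclusion

For gains controlled by the length of their own link, condition (D) is exactly what is needed to decide nonlinear consensus from the linearized network under arbitrary varying topology. Each additional agent can integrate the nonlinearity once more against $dr/r$, and the energy inequality shows that no topology amplifies it further.

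The result reduces the nonlinear problem to the linear one; it does not supply a new graph test for the latter. Our constants depend on $n$, and gains that vanish at a positive distance are covered only on invariant sets where (3) holds.

## VI. Appendix

Lemma 1 rests on an inequality for martingales with few possible values at each time. We use two classical facts about a finite real martingale $(X_h)_{h\le N}$ with $X_0=0$, for $1<p\le2$. The first is Doob's inequality,
$$\big\|\max_h|X_h|\big\|_p\le\frac p{p-1}\|X_N\|_p .$$
The second is Burkholder's inequality [19]: for predictable $\epsilon_h\in[-1,1]$,
$$\Big\|\sum_h\epsilon_h\Delta X_h\Big\|_p\le\frac1{p-1}\|X_N\|_p .$$

**Lemma 3.** *Let $(X_h,\mathcal F_h)_{0\le h\le N}$ be a real martingale on a finite probability space, with $\mathcal F_0$ trivial. Let $\zeta\le N$ be a stopping time. Suppose there are deterministic sets $S_h$, each with at most $k$ elements, such that $X_h\in S_h$ whenever $0<h<\zeta$. Then, for $1<p\le2$,*
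$$\mathbb E\sum_{h=1}^{\zeta}|\Delta X_h|^p\le\beta^k\,\mathbb E|X_\zeta-X_0|^p .$$

*Proof.* We use induction on $k$. If $k=0$, then $\zeta\le1$ and the claim is immediate. Let $k\ge1$. We may assume that $\zeta\ge1$, that $X_0=0$, and that $X$ is stopped at $\zeta$.

*Step 1: a barrier of small variation.* Whenever $\mathbb P(\zeta>h)>0$, let $c_h=\mathbb E[X_h\mid\zeta>h]$. Define $M_h=c_h$ on $\{\zeta>h\}$ and $M_h=X_\zeta$ on $\{\zeta\le h\}$. Let $\mathcal G_h$ agree with $\mathcal F_h$ on $\{\zeta\le h\}$ and have $\{\zeta>h\}$ as a single atom. Then $(\mathcal G_h)$ is a filtration, and $M_h=\mathbb E[X_\zeta\mid\mathcal G_h]$. Put
$$M^*=\max_h|M_h|,\qquad V_h=\sum_{l=1}^h|\Delta M_l| .$$

The increment $\Delta M_l$ vanishes on $\{\zeta<l\}$, is constant on $\{\zeta>l\}$, and has mean zero on the atom $\{\zeta\ge l\}$ of $\mathcal G_{l-1}$. Hence
$$\mathbb E\big[|\Delta M_l|\,\big|\,\mathcal G_{l-1}\big]\le2\,\mathbb E\big[|\Delta M_l|1_{\{\zeta=l\}}\,\big|\,\mathcal G_{l-1}\big].$$
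Sum over $l>h$, and use that every increment is at most $2M^*$ in absolute value. This gives
$$\mathbb E[V_N-V_{h-1}\mid\mathcal G_h]\le6\,\mathbb E[M^*\mid\mathcal G_h].$$
We now follow Garsia's argument [20]. Pathwise,
$$V_N^p\le p\sum_lV_l^{p-1}\Delta V_l=p\sum_h(V_N-V_{h-1})\big(V_h^{p-1}-V_{h-1}^{p-1}\big).$$
The last factor is non-negative and $\mathcal G_h$-measurable, so $\mathbb EV_N^p\le6p\,\mathbb E[M^*V_N^{p-1}]$. The inequalities of Hölder and Doob yield
$$\|V_N\|_p\le6p\|M^*\|_p\le\frac{24}{p-1}\|X_\zeta\|_p .\tag{15}$$

*Step 2: crossings of the barrier.* Let $Y=X-M$. Then $Y_0=0$, and $Y_h=0$ for $h\ge\zeta$. Let $h_0=0$, and let $h_1<h_2<\cdots$ be the times $h\in[1,\zeta]$ with $Y_{h-1}Y_h\le0$. The last of them is $\zeta$. Continue the list by repeating $\zeta$, so that each $h_\nu$ is a stopping time.

Put $L=\sum_\nu|Y_{h_\nu}|$ and $\epsilon_h=\operatorname{sgn}Y_{h-1}$, with $\operatorname{sgn}0=0$. The quantity $|Y_h|-\epsilon_hY_h$ is always non-negative, and is at least $|Y_h|$ if $Y_{h-1}Y_h\le0$. Therefore
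$$L\le\sum_{h=1}^N\big(|Y_h|-\epsilon_hY_h\big)=-\sum_{h=1}^N\epsilon_h\Delta Y_h\le\Big|\sum_h\epsilon_h\Delta X_h\Big|+V_N .$$
Also $\sum_\nu|X_{h_{\nu+1}}-X_{h_\nu}|\le V_N+2L$. By (15) and Burkholder's inequality,
$$\Big\|\sum_\nu|X_{h_{\nu+1}}-X_{h_\nu}|\Big\|_p\le\frac{74}{p-1}\|X_\zeta\|_p .\tag{16}$$

*Step 3: induction.* For $h\ge1$, the number $c_h$ lies in the convex hull of $S_h$. Thus at most $k-1$ elements of $S_h$ lie strictly above $c_h$, and at most $k-1$ lie strictly below it. For $h_\nu<h<h_{\nu+1}$, the value $X_h$ lies strictly on one side of $c_h$, and this side is known at time $h_\nu$.

Apply the induction hypothesis on each atom of $\mathcal F_{h_\nu}$, sum over $\nu$, and use (16):
$$\mathbb E\sum_h|\Delta X_h|^p\le\beta^{k-1}\,\mathbb E\sum_\nu|X_{h_{\nu+1}}-X_{h_\nu}|^p\le\beta^{k-1}\Big(\frac{74}{p-1}\Big)^p\,\mathbb E|X_\zeta|^p .$$
The function $u\mapsto(74/u)^u$ increases on $(0,1]$, so $(74/(p-1))^p\le\beta$. ∎

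*Proof of Lemma 1.* The matrix $Q$ is non-negative. Fix a partition $t=u_0>u_1>\dots>u_N=s$. Variation of constants gives
$$\mathbf 1=Q(u_h,u_{h+1})\mathbf 1+\int_{u_{h+1}}^{u_h}Q(u_h,u)\,\kappa\,du,\tag{17}$$
$$v(u_h)=Q(u_h,u_{h+1})v(u_{h+1})+\int_{u_{h+1}}^{u_h}Q(u_h,u)\big(\operatorname{diag}(\kappa)v+f\big)\,du.\tag{18}$$

*Step 1: a martingale.* Run a Markov chain on the agents, starting at $i$. From agent $j$ at step $h$, it moves to $l$ with probability $Q_{jl}(u_h,u_{h+1})$, and is killed with the remaining probability. By (17) this is well defined. The chain is at $j$ at step $h$ with probability $\pi_j(u_h)$. Identity (17) on the whole interval $[s,t]$ shows that it is killed with probability $q$. In particular, $q\le1$.

While the chain is at $j$ at step $h$, let $X_h=v_j(u_h)$. If it is killed on the next step, let $X_{h+1}$ be the $j$th component of the integral in (18) divided by the $j$th component of the integral in (17). Keep $X$ constant afterwards. Since $|f_l|\le R\kappa_l$ and the intervals are nested, this value lies within distance $R$ of $I(u_{h+1})$. By (18), $X$ is a martingale in the filtration of the chain. Let $\zeta$ be the killing time, or $N$ if the chain survives.

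*Step 2: visits to the endpoints.* Let $h_0=0$. While $h_\nu<\zeta$, let $h_{\nu+1}$ be the first $h>h_\nu$ at which $h=\zeta$ or $X_h$ is an endpoint of $I(u_h)$. Continue the list by repeating $\zeta$. Put $B_\nu=X_{h_{\nu+1}}-X_{h_\nu}$, so that $|B_\nu|\le2R$.

Strictly between two such times, $X_h$ is one of the at most $n-2$ values $v_j(u_h)$ in the interior of $I(u_h)$. Applying Lemma 3 conditionally to each piece gives
$$\mathbb E\sum_h|\Delta X_h|^p\le\beta^{n-2}(2R)^{p-1}\,\mathbb E\sum_\nu|B_\nu| .\tag{19}$$

Let $\epsilon_\nu=1$ if the upper endpoint of $I(u_{h_\nu})$ is nearer to $X_{h_\nu}$ than the lower one, and $\epsilon_\nu=-1$ otherwise. This sign is known at time $h_\nu$, and $B_\nu$ has conditional mean zero. Hence $\mathbb E|B_\nu|=2\,\mathbb E(\epsilon_\nu B_\nu)_+$.

A piece that starts at an endpoint can move outward by no more than the growth of the interval during that piece, plus $R$ if it ends by killing. The first piece can move outward by a further $d$. Thus, pathwise,
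$$\sum_\nu(\epsilon_\nu B_\nu)_+\le d+|I(s)|-|I(t)|+R\,1_{\{\text{killed}\}} .$$
Since $2^p\le4$, the right side of (19) is at most the right side of (6).

*Step 3: refinement.* The left side of (19) is at least
$$\sum_{h=0}^{N-1}\sum_{j\ne l}\pi_j(u_h)\,Q_{jl}(u_h,u_{h+1})\,|v_l(u_{h+1})-v_j(u_h)|^p .\tag{20}$$
Let $\Lambda(u)=\sum_{j\ne l}a_{jl}(u)+\sum_j\kappa_j(u)$, and let $\lambda$ be the largest integral of $\Lambda$ over an interval of the partition. The matrix $A-\operatorname{diag}\kappa$ becomes non-negative when $\Lambda$ is added to its diagonal. The first-order term of its Peano–Baker series then gives
$$Q_{jl}(u_h,u_{h+1})\ge e^{-\lambda}\int_{u_{h+1}}^{u_h}a_{jl}\,du,\qquad j\ne l .$$
As the mesh tends to zero, so does $\lambda$. Since $\pi$ and $v$ are uniformly continuous, the lower limit of (20) is at least the left side of (6). ∎
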